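# Rereading ATR⁺⁺: Pointer Chasing in Context-Free Word Order, with a Square-Root Memory Law

Claude

*Autonomous unpublished manuscript*

## Abstract

ATR⁺⁺ asks for the $k$-th ancestor of a token in a tree generated by a context-free grammar, and its difficulty for recurrent models is attributed to pointer chasing. A grammar, however, also dictates the order in which the pointers appear. We ask how much of the difficulty survives this order. We consider randomized algorithms that know the query and read an $n$-token document $p$ times from left to right. Each token carries its own key and its parent's key, and keys are arbitrary distinct elements of $[n^3]$.

For $3\le p\le k\le n/3$, we prove that the worst-case memory is $\sqrt n+k$ bits, up to factors polynomial in $p$ and $\log n$. For fixed $k\ge2$, the memory exponent is $1$ with one pass, exactly $1/2$ with any number of passes from $2$ to $k$, and $0$ afterwards. Context-freeness is essential: if each subtree may have one gap, as in tree-adjoining grammars, then $p\le k$ passes require $\Omega(n/p^4)$ bits.

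## Table of Contents

1. Introduction
2. Related Work
3. Task Family and Streaming Model: projective documents; main theorems.
4. Upper-Bound Construction: three passes for any number of hops.
5. Lower Bounds for Rereading Models: hidden redirections; a substitution lemma; induction over passes.
6. Discussion: numbered keys; attention at the query; limitations.
7. Conclusion

## 1 Introduction

A multi-hop retrieval problem has two ingredients: the *pointers*, and the *order* in which they are listed. In classical pointer chasing the order is uninformative, because each player holds a fixed table. In text, one process produces both the dependencies and the word order, so the order may give the dependencies away.

The ATR⁺⁺ benchmark [1] brings the two together. A head-annotated probabilistic context-free grammar (PCFG) generates a document and a tree on its tokens. Markers give each token a key and name its parent's key. A query then asks for the type of a $k$-hop ancestor. The benchmark's lower bound for one-pass models appeals to pointer chasing. One pass needs linear memory already for $k=1$, however, so that bound does not measure the cost of the hops.

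That cost appears when the model may reread its input. Any tree can be handled with $k+1$ passes and logarithmic memory. For unrestricted trees and fixed $k$, substantially fewer passes require linear memory. The proofs of this fact do not apply to ATR⁺⁺, because a context-free grammar lists every subtree contiguously. We therefore ask: *how much of pointer chasing survives context-free word order?*

The answer is a square root. For fixed $k\ge 2$, arbitrary keys in $[n^3]$, forward passes and a query known in advance, the worst-case memory is as follows. Tildes hide powers of $\log n$.

| Passes | Context-free order | One gap per subtree |
|---|---|---|
| $p=1$ | $\tilde\Theta(n)$ | $\tilde\Theta(n)$ |
| $2\le p\le k$ | $\tilde\Theta(\sqrt n)$ | $\tilde\Theta(n)$ |
| $p>k$ | $O(\log n)$ | $O(\log n)$ |

The first and last rows are elementary. Our contributions concern the middle row:

1. An algorithm whose number of passes does not depend on $k$, although a key reveals neither the distance nor the direction to its token.
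2. A lower bound with the same exponent, which persists up to $p=k$ and loses only a polynomial factor in $p$.
3. A nearly linear lower bound for the same trees in a mildly context-sensitive order.

## 2 Related Work

**Tree-structured retrieval and rereading.** Arora et al. [2] introduced Associative Treecall, and [1] added markers and multi-hop queries. We use the key encoding of [1, §5]. Its Section 8 leaves open whether structured instances have compact streaming solutions. Repeating the prompt was proposed as a remedy for weak recurrent recall in [3]. Pointer chasing yields lower bounds for subquadratic models in [4, 5], on inputs that are not constrained by a grammar.

**Pointer chasing.** Round lower bounds for unrestricted pointers are due to Nisan and Wigderson [6], with a recent improvement in [7]. Verma [8] applies such bounds to the depth of a node in an arbitrarily ordered tree. The closest result we know for a structured order is Guha and McGregor's bound of order $n^{1/p}$ for tree pointer jumping in post-order [9]. That exponent decays with $p$, whereas ours does not. Assadi, Chen and Khanna [10] hide each pointer inside a set-intersection instance. We share their idea of hiding pointers, but our whole instance must be a single tree with non-crossing arcs.

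**Streaming language recognition.** A square-root threshold is known for recognizing well-parenthesized expressions [11, 12, 13]. We borrow their arrangement of $\sqrt n$ blocks of length $\sqrt n$, and their device of charging information to the end-of-pass states. Our Lemma 6 is a relative of the information tradeoffs for Index in [12, 13, 14]. Those recognition bounds decay gradually with $p$. Ancestor retrieval becomes trivial at pass $k+1$, so it also needs an argument that counts passes. We further use the rectangle and direct-sum methods of [15, 16].

**Grammars and word order.** Context-free dependency structure corresponds to projective trees [17]. Lexicalized tree-adjoining grammars correspond to well-nested trees of gap degree at most one [18].

## 3 Task Family and Streaming Model

**Documents.** A document has at most $n$ tokens, identified with their positions and forming a rooted tree. Token $x$ is the triple
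$$(\mathrm{key}(x),\ \mathrm{key}(\mathrm{par}(x)),\ \mathrm{type}(x)).$$
Keys are distinct elements of $[n^3]$, and the root's parent field is blank. Types come from an alphabet of size between $2$ and $n^{O(1)}$. The query is $(\mathrm{key}(v),k)$. Put $u_0=v$ and $u_{i+1}=\mathrm{par}(u_i)$. The answer is $\mathrm{type}(u_k)$, or NULL if $u_k$ does not exist.

**Projectivity.** A tree is *projective* if every subtree is an interval. Head propagation in a context-free derivation gives such a tree, because the subtree of a token is the yield of the largest constituent it heads.

The *arc* $x\to\mathrm{par}(x)$ has *tail* $x$ and *head* $\mathrm{par}(x)$. It *covers* the positions strictly between its ends. We use three standard facts about projective trees.

- **(P1)** A token covered by an arc is a proper descendant of the arc's head.
- **(P2)** Arcs do not cross. In particular, the parent of a covered token lies in the closed interval spanned by the covering arc.
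- **(P3)** The subtree of $u_i$ contains every position between $u_i$ and $v$. Hence a leftward arc $u_i\to u_{i+1}$ has $u_{i+1}<v$.

Conversely, a tree with non-crossing arcs and an uncovered root is projective.

A tree is *head-initial* if parents precede their children. It has *gap degree at most one* if every subtree is a union of at most two intervals. It is *well-nested* if there are no $x<y<x'<y'$ with $x,x'$ in one subtree and $y,y'$ in a disjoint subtree.

**Streaming model.** An algorithm knows the query, makes $p$ left-to-right passes, and retains $s$ bits between tokens. It must succeed with probability at least $2/3$ on every document in the class considered. Let $S(n,k,p)$ be the least such $s$ for projective documents. Our lower bounds allow free randomness and arbitrary transitions that depend on the pass and the position. A query placed after the document costs at most one extra pass.

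Throughout, $n$ is sufficiently large and $1\le k\le n/3$.

**Theorem 1.** $S(n,k,3)=O(\sqrt n\log^4n+k\log n)$ and $S(n,k,2)=O(k\sqrt n\log^4 n)$.

**Theorem 2.** For $1\le p\le k$,
$$S(n,k,p)=\Omega\!\left(\frac{\sqrt n}{p^{7/2}}+\frac kp\right).$$
The first term holds even for head-initial trees.

**Theorem 3.** For $1\le p\le k$, well-nested trees of gap degree at most one require $\Omega(n/p^4)$ bits.

**The elementary cases.** With $k+1$ passes, one looks up one key per pass. With one pass, one can store the document. For the matching lower bound, take a head-initial chain of $n-k$ tokens whose types encode a bit string. Follow it with a chain of $k$ tokens attached to its $j$-th token, and query the last token. This is one-way Index, which needs $\Omega(n)$ bits [19].

## 4 Upper-Bound Construction: Three Passes for Any Number of Hops

Fix a power of two $\tau$ with $\sqrt n\le\tau<2\sqrt n$, and divide the document into *blocks* of length $\tau$. We buffer each block before processing its tokens in order. A *jump* is an arc whose ends lie in different blocks. The buffer tells us which tokens are tails of jumps.

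A forward pass can follow arcs inside a block, and it can follow rightward jumps. Only leftward jumps obstruct it. The first pass will therefore collect a short list containing the heads of all leftward jumps on the path $u_0,\dots,u_k$. It does so by sampling arcs and discarding the pointers that they cover.

**Scales and sampling.** Let $\Lambda$ consist of the numbers $\tau,2\tau,4\tau,\dots$ that are at most $n$. For $\lambda\in\Lambda$, divide the positions into consecutive *$\lambda$-cells* of length $\lambda$. The *scale* of a jump is the least $\lambda\in\Lambda$ such that its length is at most $2\lambda$. The ends of a jump of scale $\lambda$ lie in different $\lambda$-cells.

Let $r=\Theta(\log n)$ be a sufficiently large even integer. Using an $r$-wise independent hash function, declare each key *$\lambda$-sampled* with probability $\tau/\lambda$. A jump of scale $\lambda$ is *sampled* if its head's key is $\lambda$-sampled.

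Bellare and Rompel [20] prove the following for even $r\ge4$. If $Y$ is a sum of $r$-wise independent $[0,1]$-valued variables and has mean $\mu$, then
$$\Pr[|Y-\mu|\ge a]\le8\left(\frac{r\mu+r^2}{a^2}\right)^{r/2}.\tag{1}$$
For $a\ge\max(\mu,8r)$, this is at most $8\cdot2^{-r}$.

**Few pointers remain uncovered.** Call a jump inside an interval $Q$ *exposed in $Q$* if no sampled jump inside $Q$ covers its tail. Put $W(D)=16r|\Lambda|D/\tau$.

**Lemma 4.** With probability at least $1-1/n$, the following holds for every $D\ge\tau$ and every interval $Q$ of diameter at most $D$. The jumps exposed in $Q$ have at most $W(D)$ distinct heads.

*Proof.* Fix $Q$, a scale $\lambda$, and a boundary between two $\lambda$-cells. By (P2), the jumps of scale $\lambda$ inside $Q$ that cross this boundary are nested. List them from outermost to innermost.

Suppose they have more than $w=8r\lambda/\tau$ distinct heads. By (1), one of the first $w$ distinct heads is $\lambda$-sampled, except with probability $8\cdot 2^{-r}$. Let $e$ be the first arc in the list with that head.

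The tail of a later arc differs from the tail of $e$, because a token has only one parent. It also differs from the head of $e$, because every other token in the span of $e$ is a proper descendant of that head. So $e$ covers the tails of all later arcs, and at most $w$ heads belong to exposed arcs in the list.

A union bound over fewer than $n^4$ choices makes this true for all intervals, scales and boundaries. Only scales $\lambda\le D$ occur inside $Q$, and each has at most $2D/\lambda$ boundaries there. Summing gives $W(D)$. ∎

**Discovering sampled jumps.** We treat the two *halves* $H^-=[1,v]$ and $H^+=(v,n]$ separately, clearing the following dictionaries after token $v$.

A *$\lambda$-window* is a union of three consecutive $\lambda$-cells. Every jump of scale $\lambda$ lies in one. While a $\lambda$-window is being read, we keep a dictionary of the $\lambda$-sampled keys mentioned in it. For each such key we record its first occurrence as a parent field and its occurrence as a token's own key, if these have been seen.

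At token $t$, each open dictionary may *discover* two arcs:

- the arc $t\to y$, if the parent key of $t$ is recorded as the own key of $y$;
- the arc $x\to t$, if the key of $t$ was first recorded as a parent field at $x$.

Every discovered arc is an actual arc inside one half. Moreover:

> **(D)** When the right end of a sampled jump inside one half is read, we discover an arc that covers everything this jump covers.

At most three windows per scale are open at a time. A $\lambda$-window mentions at most $6\lambda$ keys. By (1), with probability at least $1-1/n$, every dictionary has at most $12\tau+8r$ keys. We abort if this fails.

**The first pass.** A *bucket* has a fixed capacity and stores pairs (key, position) with distinct keys. To *offer* token $x$ to a bucket, look up its parent key. If the key is present, reset its position to $x$. Otherwise insert it with position $x$, provided there is room.

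We use the following buckets.

- For each $\lambda\in\Lambda$ and each $\lambda$-cell $J$, a bucket of capacity $W(2\lambda)+1$ is offered the jump tails in $J\cap H^-$.
- One bucket of capacity $\lceil W(n)\rceil+k+1$ is offered the jump tails in $H^+$.

At each token, we first discover arcs and delete all bucket entries whose positions they cover. We then make the offers. Let $K$ be the set of keys left in the buckets at the end of the pass. The total capacity, and hence $|K|$, is $O(\sqrt n\log^3n+k)$.

**Lemma 5.** Suppose that the event of Lemma 4 holds and that we do not abort. Then $K$ contains the key of the head of every leftward jump on $u_0,\dots,u_k$.

*Proof.* Let $x\to y$ be such a jump. By (P3), $y<v$.

*Case $x\le v$.* Let $\lambda$ be its scale and $J$ the $\lambda$-cell containing $x$. Then $y$ lies to the left of $J$. Consider the bucket of $J$ just before $x$ is offered. Each entry has a position $z\in(y,x)$, and by (P2) the jump from $z$ lies inside $[y,x]$. By (D), that jump is exposed in $[y,x]$, since otherwise the entry would have been deleted. There are thus at most $W(2\lambda)$ entries, and the offer stores $(\mathrm{key}(y),x)$.

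Every token in $(x,v]$ is a proper descendant of $x$. None of them has parent $y$, so the entry is not reset. An arc inside $H^-$ covering $x$ would have an end in $(x,v]$, and hence its head in the subtree of $x$. This contradicts (P1). Arcs inside $H^+$ do not cover $x$, so the entry is never deleted.

*Case $x>v$.* Consider the last bucket just before $x$ is offered. An entry has a position $z\in(v,x)$, and $\mathrm{par}(z)\in[y,x]$ by (P2).

If $\mathrm{par}(z)>v$, then the jump from $z$ is exposed in $(v,x]$ by (D). This accounts for at most $W(n)$ entries. Otherwise $\mathrm{par}(z)$ is $v$ or, by (P1), an ancestor of $v$. It lies in $[y,v]$ and hence in the subtree of $y$, so it is one of $u_0,\dots,u_k$. This accounts for at most $k$ entries besides $\mathrm{key}(y)$.

The offer therefore stores $\mathrm{key}(y)$. From then on, its position is always a child of $y$. By (P2), no arc inside $H^+$ covers such a child, so the key is never deleted. ∎

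**Following the path.** We now prove Theorem 1. Add $\mathrm{key}(v)$ to $K$. In the second pass, start one walker for each key in $K$. A walker waits until its current key appears in a buffered block, and then follows parent pointers. It stops when it has read the root or when the next key belongs to $K$. If it leaves the block without stopping, it waits for the new key. Each walker records how many tokens it has read and, if it stopped, why and at which key.

A walker can wait forever only after a leftward jump whose head's key is outside $K$. By Lemma 5, this does not happen before $u_k$ on the queried path. Concatenating the records from $v$ therefore shows either that the answer is NULL, or which walker read $u_k$ and at which step. The third pass repeats that walker and outputs the type. Each stored item takes $O(\log n)$ bits, which gives the first bound.

For two passes, let every walker also record its first $k+1$ types. This takes $O(k\sqrt n\log^4n)$ bits when $k\le\sqrt n$. For larger $k$, store the whole document. ∎

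## 5 Lower Bounds for Rereading Models

We hide a few long arcs among many short ones. Recognizing that an arc is long will require knowing in advance which arc to examine, and each pass supplies this knowledge for only one more arc.

We write $\Delta$ for total variation distance and $\mathrm I$ for mutual information in bits. By Pinsker's inequality, a pair with mutual information $\iota$ is within distance $\sqrt{\iota/2}$ of the product of its marginals.

**Hard distribution.** Fix $m\ge1$ and $h\ge2$. The *straight layout* consists of a root, then $p$ segments numbered $p,p-1,\dots,1$, then a final chain of $k-p+1$ tokens. Each segment has the form
$$X^1\,w_1\,X^2\,w_2\cdots X^m\,w_m,$$
where $X^c$ is a *list* of $h$ tokens and $w_c$ is a single *selector* token. We also write $X^c$ for the list's tuple of keys.

In the *null document*, the parent of $w_c$ is token number $\xi_c$ of $X^c$. Every other non-root token is the child of its left neighbour. The following variables are independent and uniform:

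- all indices $\xi_c\in[h]$;
- all list and selector keys, drawn from a set $\mathcal U$ of $n^3-n$ keys;
- all selector types, drawn from $\{0,1\}$;
- one index $b_i\in[m]$ for each segment $i$.

The remaining types are $0$, and the remaining keys are fixed distinct elements of $[n^3]\setminus\mathcal U$. Keys collide with probability less than $1/n$. We run the algorithm on such inputs too, and account for them at the end.

Let $a_0$ be the first token of the final chain, and let $v$ be its last token. For $i\ge1$, let $a_i$ be selector $b_i$ of segment $i$. To *redirect* $a_i$ is to change its parent to $a_{i+1}$. Let $\mathcal D_j$ be the distribution in which $a_0,\dots,a_{j-1}$ are redirected. The hard distribution is $\mathcal D_p$, under which the answer is $\mathrm{type}(a_p)$.

No null arc covers any $a_i$, and the new arcs have disjoint interiors. All these trees are therefore projective and head-initial. The tree distribution $\mathcal D_p$ is generated by a head-annotated PCFG of size $n^{O(1)}$. Its nonterminals record the current position, the position of the next $a_i$, and the current index $\xi_c$.

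**The folded layout.** For Theorem 3, keep the same tree but move all list tokens to the front of the document, in reverse order. Each subtree was an interval, so it becomes a union of at most two intervals. If a subtree $E$ preceded a disjoint subtree $E'$, their pieces now appear in the order $E',E,E,E'$. The folded tree is thus well-nested and has gap degree at most one.

We take $h=m+1$ in the straight layout and $h=2$ in the folded layout.

**Substituting a foreign key.** The first lemma concerns two parties. Alice holds two lists and Bob holds a key. If they exchange little information when the key comes from the first list, they cannot notice that it has been replaced by a key from the second.

**Lemma 6.** Let a random variable $A$ determine tuples $X\in\mathcal U^h$ and $X'\in\mathcal U^m$, each uniformly distributed. Let $\xi\in[h]$ and $\zeta\in[m]$ be uniform, with $A,\xi,\zeta$ independent. Given $A$ and a key $y$, generate $\Gamma$ through a channel of the form
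$$\Pr[\Gamma=t\mid A,y]=\alpha_t(A)\,\beta_t(y),$$
with nonnegative factors. In the experiment $y=X_\xi$, define
$$\iota_1=\mathrm I(\xi;\Gamma\mid A),\qquad
\iota_2=\frac{\mathrm I(X;\Gamma\mid y,\xi)}{h-1},\qquad
\iota_3=\frac{\mathrm I(X';\Gamma)}m,$$
and put $\eta_j=\sqrt{\iota_j/2}$. Then the laws of $(A,\zeta,\Gamma)$ in the experiments $y=X_\xi$ and $y=X'_\zeta$ are at distance at most $21\eta_1+3\eta_2+\eta_3$.

*Proof.* All expectations refer to the first experiment. On $[0,\infty)$, put
$$d(z,z')=1-\frac{\min(z,z')}{\max(z,z')},\qquad d(0,0)=0.$$
This is a metric bounded by $1$, since on positive numbers it equals $1-e^{-|\ln z-\ln z'|}$. For $z'>0$,
$$(1-z/z')_+\le d(z,z')\le|z/z'-1|.\tag2$$

Let $\bar\beta=\frac1h\sum_j\beta_\Gamma(X_j)$, which is positive almost surely. For keys $z,z'$, write
$$\rho(z,z')=d(\beta_\Gamma(z),\beta_\Gamma(z')),\qquad \rho(z,*)=d(\beta_\Gamma(z),\bar\beta).$$
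On the support of the first law, the likelihood ratio of the second law is $\beta_\Gamma(X'_\zeta)/\bar\beta$. Their distance is therefore
$$\mathbb E\big(1-\beta_\Gamma(X'_\zeta)/\bar\beta\big)_+\le\mathbb E\,\rho(X'_\zeta,*).\tag3$$

*Step 1: $\beta_\Gamma$ is nearly constant on $X$.* Given $(A,\Gamma)$, the probability that $\xi=j$ is $\beta_\Gamma(X_j)/(h\bar\beta)$. For a fresh uniform index $\xi^\circ$, Pinsker's inequality gives
$$\tfrac12\,\mathbb E\big|\beta_\Gamma(X_{\xi^\circ})/\bar\beta-1\big|
=\Delta\big((A,\Gamma,\xi),(A,\Gamma,\xi^\circ)\big)\le\eta_1.$$
By (2), $\mathbb E\rho(X_{\xi^\circ},*)\le2\eta_1$. Since $\rho\le1$, we get $\mathbb E\rho(y,*)\le3\eta_1$.

Draw $\xi'$ uniformly from $[h]\setminus\{\xi\}$. This operation preserves the uniform distribution, so $(A,\Gamma,\xi')$ is also within $\eta_1$ of $(A,\Gamma,\xi^\circ)$. Hence $\mathbb E\rho(X_{\xi'},*)\le3\eta_1$ and $\mathbb E\rho(y,X_{\xi'})\le6\eta_1$.

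*Step 2: it is nearly constant on $\mathcal U$.* Let $U,U'$ be fresh uniform keys. Given $(y,\xi)$, the other $h-1$ coordinates of $X$ are independent and uniform. The chain rule gives $\mathrm I(X_{\xi'};\Gamma,y,\xi,\xi')\le\iota_2$. So $(\Gamma,y,X_{\xi'})$ is within $\eta_2$ of $(\Gamma,y,U)$. With $\gamma=6\eta_1+\eta_2$, we obtain
$$\mathbb E\rho(y,U)\le\gamma,\qquad\mathbb E\rho(U',U)\le2\gamma.$$

*Step 3: it is nearly constant on $X'$.* In the same way, $(\Gamma,X'_\zeta)$ is within $\eta_3$ of $(\Gamma,U')$. Hence $\mathbb E\rho(X'_\zeta,U)\le2\gamma+\eta_3$.

The triangle inequality through $U$ and $y$ bounds (3) by $(2\gamma+\eta_3)+\gamma+3\eta_1$, as claimed. ∎

**An unannounced redirection is invisible.** Fix either layout and a deterministic $p$-pass algorithm with $s$ bits. Put
$$\delta=25\sqrt{ps/m}.$$
We use the following notation.

- $e_t$ is the state at the end of pass $t$.
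- *Cut $i$* lies just after the last selector of segment $i$. Cut $p+1$ lies just after the root.
- $Z_i$ is the part of the null document before cut $i$. It is the actual prefix under $\mathcal D_j$ whenever $j\le i$.
- $T_i$ consists of $e_1,\dots,e_{i-1}$ and the states at cut $i$ in passes $1,\dots,i$.
- $C_i$ consists of $Z_{i+1}$, $b_i$, $b_{i+1}$ and the selector keys of segment $i$. Here $b_{p+1}$ is a constant.

The variable $T_i$ is the transcript of a protocol between the two sides of cut $i$. Thus the documents with a given value of $T_i$ form a rectangle.

For $1\le i<p$, let $\mathcal F_i$ be obtained from $\mathcal D_{i-1}$ by also redirecting $a_i$. In $\mathcal F_i$ the token $a_{i-1}$ is not redirected, so nothing announces which selector was changed.

**Lemma 7.** The laws of $(C_i,T_i)$ under $\mathcal D_{i-1}$ and $\mathcal F_i$ are at distance at most $\delta$.

*Proof.* Condition on all variables of segments $1,\dots,i-1$, and on the selector keys and types of segment $i$. This fixes the document after cut $i$, identically in both experiments. Now $T_i$ is determined by $i$ states, so its entropy is at most $ps$.

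Condition also on $b_i=b$. Under $\mathcal D_{i-1}$, the document does not depend on $b$. From here on, lists and indices belong to segment $i$, and $y_c$ is the parent field of $w_c$.

We apply Lemma 6 with $X=X^b$, $\xi=\xi_b$, $y=y_b$ and $\zeta=b_{i+1}$. The tuple $X'$ consists of the selector keys of segment $i+1$. The two experiments of that lemma are exactly $\mathcal D_{i-1}$ and $\mathcal F_i$. In both layouts, $(A,\zeta,\Gamma)$ will determine $(C_i,T_i)$. By concavity of the square root, it suffices to show that each $\iota_j$ averages to at most $2ps/m$.

*Straight layout.* Let $A$ be the part of the document before $w_b$. Let $\Gamma$ consist of $T_i$ and the states entering $w_b$ in passes $1,\dots,i$. Apart from $y$, the rest of the segment is independent of $(A,\xi,\zeta)$. It can be treated as Bob's private randomness, so the channel has the required product form.

The entropy of $\Gamma$ is at most $2ps$, and $h-1=m$. This bounds $\iota_2$ and $\iota_3$.

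Let $V$ collect all variables of the null document except $\xi_1,\dots,\xi_m$. The pair $(A,T_i)$ determines $\Gamma$. The pair $(V,\xi_{<b})$ determines $A$ and is independent of $\xi_b$. Hence
$$\iota_1=\mathrm I(\xi_b;T_i\mid A)\le\mathrm I(\xi_b;T_i\mid V,\xi_{<b}).$$
By the chain rule, the right side sums over $b$ to at most $ps$.

*Folded layout.* Let $A=Z_{i+1}$, which contains every list. Let $\Gamma$ consist of $T_i$ and the states at cut $i+1$ in passes $1,\dots,i$. Its entropy is at most $2ps$, and its definition does not depend on $b$.

Condition further on $P_b=(y_{<b},X^{>b})$, which has the same law in both experiments. The tuples $X$ and $X'$ remain uniform. Apart from $y$, Bob's tokens are determined by $P_b$ and the private indices $\xi_{>b}$. So Lemma 6 applies, and $\iota_3\le2ps/m$. Averaged over $P_b$, the other two quantities are
$$\mathrm I(\xi_b;\Gamma\mid A,P_b)\le\mathrm I(\xi_b;\Gamma\mid A,\xi_{<b})$$
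and
$$\mathrm I(X^b;\Gamma\mid y_{\le b},\xi_b,X^{>b})\le
\mathrm I(X^b;\Gamma\mid y_{\le m},\xi_{\le m},X^{>b}).$$
Each inequality adds conditioning variables that are conditionally independent of the first argument. By the chain rule, in increasing and decreasing order respectively, each right side sums over $b$ to at most $2ps$. ∎

**Induction over passes.** Under $\mathcal D_p$ every redirection is announced, but each announcement comes one pass too late.

**Proposition 8.** In either layout, the algorithm outputs $\mathrm{type}(a_p)$ under $\mathcal D_p$ with probability at most $\frac12+p\delta$.

*Proof.* Put $O_i=(e_1,\dots,e_{i-1},Z_i,b_i)$. We show for $1\le i\le p$ that
$$\Delta\big(O_i\text{ under }\mathcal D_i,\ O_i\text{ under }\mathcal D_{i-1}\big)\le(i-1)\delta.\tag4$$
For $i=1$ the two laws coincide.

Assume (4) for some $i<p$, and consider the four distributions $\mathcal D_{i-1},\mathcal F_i,\mathcal D_i,\mathcal D_{i+1}$. Given $C_i$, the two sides of cut $i$ are independent in each of them. The law of the left side depends only on whether $a_i$ is redirected. The law of the right side depends only on whether $a_{i-1}$ is redirected.

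By the rectangle property, the four conditional probabilities of a value of $T_i$ are therefore, in the order above,
$$\alpha\beta,\qquad\alpha'\beta,\qquad\alpha\beta',\qquad\alpha'\beta'.$$
For nonnegative numbers,
$$(\alpha\beta'-\alpha'\beta')_+\le(\alpha\beta'-\alpha\beta)_++(\alpha\beta-\alpha'\beta)_+.\tag5$$
Indeed, the left side vanishes if $\alpha'\ge\alpha$. Otherwise it equals $(\alpha-\alpha')(\beta'-\beta)+(\alpha-\alpha')\beta$.

Sum (5) over transcripts and average over $C_i$. For the laws of $(C_i,T_i)$, this gives
$$\Delta(\mathcal D_i,\mathcal D_{i+1})\le\Delta(\mathcal D_i,\mathcal D_{i-1})+\Delta(\mathcal D_{i-1},\mathcal F_i).$$
Under $\mathcal D_i$ and $\mathcal D_{i-1}$, the pair $(C_i,T_i)$ is the same function of $O_i$ and the independent index $b_{i+1}$. So the first term is at most $(i-1)\delta$. The second is at most $\delta$ by Lemma 7.

Given $(C_i,T_i)$, the right side of the cut has the same law under $\mathcal D_i$ and $\mathcal D_{i+1}$, again by the rectangle property. Together with $T_i$, it determines $e_i$. Appending $e_i$ thus does not increase the distance. Since $(C_i,T_i,e_i)$ determines $O_{i+1}$, we have proved (4) for $i+1$.

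Finally, under $\mathcal D_p$ and given $(C_p,T_p)$, the output depends only on the right side of cut $p$. It is therefore conditionally independent of $\mathrm{type}(a_p)$. So some function of $(C_p,T_p)$ predicts this bit at least as well as the algorithm does.

The success of that function is an event determined by $O_p$. By (4), we may evaluate it under $\mathcal D_{p-1}$ at a cost of $(p-1)\delta$. There $b_p$ is independent of the document, the $m$ selector types are independent, and $T_p$ has at most $2ps$ bits. Hence
$$\mathrm I(\mathrm{type}(a_p);C_p,T_p)\le2ps/m.$$
By Pinsker's inequality, the function succeeds with probability at most $\frac12+\sqrt{ps/m}\le\frac12+\delta$. ∎

**From the distribution to the theorems.** Take a randomized algorithm that succeeds with probability $2/3$ on every valid document. After fixing its coins, it succeeds under $\mathcal D_p$ with probability at least $2/3-1/n$, allowing for key collisions. Proposition 8 gives $s=\Omega(m/p^3)$.

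Choose $m=\lfloor\sqrt{n/(6p)}\rfloor$ in the straight layout and $m=\lfloor n/(6p)\rfloor$ in the folded layout. In both cases the document has at most $1+n/2+k\le n$ tokens. If $m=0$, the desired bound is trivial. This proves the first term of Theorem 2 and all of Theorem 3.

**The dependence on hop count.** Put $q=\lfloor k/3\rfloor$, and give Alice and Bob vectors $x,y\in\{0,1\}^q$. They hold the two sides of the document
$$\ell_q\,\ell'_q\cdots\ell_1\,\ell'_1\ \big|\ t_1\,t_2\cdots t_{k+1}.$$
The keys are fixed, the root is $t_{k+1}$, and $\mathrm{type}(t_j)=j\bmod2$. The parents are as follows.

- The parent of $\ell_j$ is $t_{j+1}$.
- The parent of $\ell'_j$ is $\ell_j$ if $x_j=1$, and $t_{j+1}$ otherwise.
- The parent of $t_j$ is $\ell'_j$ if $j\le q$ and $y_j=1$, and $t_{j+1}$ otherwise.

The subtree of $t_j$ consists of $t_j$ and all tokens with smaller subscripts, which is an interval. The subtree of $\ell_j$ or $\ell'_j$ is a single token or extends an adjacent interval by one token. So the tree is projective.

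From $v=t_1$, the path reaches $t_{q+1}$ after $\sum_j(1+y_j+x_jy_j)\le k$ hops. Therefore
$$u_k=t_{k+1-|y|-\langle x,y\rangle}.$$
Bob knows $|y|$, so he recovers $\langle x,y\rangle\bmod2$ after $(2p-1)s$ bits of communication. Computing this inner product with error $1/3$ requires $\Omega(q)$ bits [21]. Thus $s=\Omega(k/p)$, which completes Theorem 2. ∎

## 6 Discussion

**Numbered keys are a shortcut.** The occurrence identifiers in [1, §3] could be assigned in document order. On the trees behind our square-root bound, this choice changes the exponent. The algorithm is an interval refinement in the style of Munro and Paterson [22]. Timestamps simplify stack checking in a similar way [12].

**Proposition 9.** On head-initial projective documents with $\mathrm{key}(x)=x$, a deterministic $p$-pass algorithm needs only $O((n^{1/p}+k)\log n)$ bits.

*Proof.* Put $\mu(v)=v$, and for $1\le c<v$ put $\mu(c)=\min_{c<z\le v}\mathrm{par}(z)$. Let $x\to y$ be the arc on the path from $v$ with $y\le c<x$. Tokens in $(c,x)$ have parents at least $y$ by (P2). Tokens in $(x,v]$ have parents at least $x$ by (P3). So $\mu(c)=y$ is the rightmost path token in $[1,c]$, and an interval $(c',c]$ meets the path exactly when $\mu(c)>c'$.

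Let $t=\lceil n^{1/p}\rceil$, and initially mark $(0,v]$. With each marked interval, store $\mu$ at its right end. In each of the first $p-1$ passes, split every marked interval into at most $t$ nearly equal parts. While reading the interval, compute the minimum parent in each part. These minima give $\mu$ at the right end of every part. Mark the parts that meet the path, retain only the $k+1$ rightmost new marks, and reuse the space for the next interval.

Marked intervals now have length at most $t$. In the last pass, buffer each one, trace the path through it from its stored value of $\mu$, and retain the $k+1$ rightmost path tokens. ∎

**Attention at the query.** One control proposed in [1, §7] is a recurrent model with global attention only at the query. Following one pointer per layer solves the task with $k+1$ attention layers [1, §5]. With binary-coded keys, that circuit needs only polylogarithmically many bits. For fixed $k$, removing even one layer has a polynomial cost.

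**Corollary 10.** Suppose the document is processed only by causal recurrent layers, the query is one token placed after it, and $L$ attention layers act at that token alone. Suppose $s$ bits hold the recurrent states, the query's activations, and the accumulators that evaluate one attention layer by a forward scan. If $1\le L\le k$ and the model succeeds with probability $2/3$ on every projective document, then $s=\Omega(\sqrt n/L^{7/2})$.

*Proof.* One pass obtains the final recurrent states and the query. Each further pass recomputes the document's representations and evaluates one attention layer. This uses $p=L+1$ passes and $O(s)$ bits. If $p\le k$, apply Theorem 2.

If $p=k+1$, use $\mathcal D_p$ with a one-token final chain, and regard that token as the query. Its parent field names $a_1$, whose $k$-th ancestor is $a_p$. The proof of Proposition 8 does not use the length of the final chain, so it applies. ∎

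**Limitations.** We do not determine the exact dependence on $p$, or the dependence on large $k$ when $p=2$. The square-root and gap-degree lower bounds use a key space of size $n^3$. The hard PCFG grows with $n$, and we make no claim about the average cost under a fixed PCFG. Passes must run forward: one backward pass solves every head-initial instance, and we leave the two-way complexity of general projective documents open. Theorem 1 concerns general streaming algorithms and does not show that a particular state-space architecture can represent or learn the construction.

## 7 Conclusion

With arbitrary keys and forward passes, context-free word order removes exactly half of the memory exponent of pointer chasing. For fixed $k\ge2$, a second reading lowers the cost from about $n$ to about $\sqrt n$, and further readings leave the exponent unchanged until there are $k+1$ of them. One gap per subtree restores the linear cost, while numbered keys lower it further on head-initial trees. The word order and the marker scheme of ATR⁺⁺ therefore both affect how much memory the benchmark demands of a model that rereads.
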